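\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}[section]
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SC}{\mathsf{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\dz}{\,\mathrm{d}^2z}
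\allowdisplaybreaks

\begin{document}

\title{Distinguishing Any Two Entanglement Spectra:\\ The Sample Complexity up to Polylogarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many samples of a bipartite pure state are needed to decide which of two given entanglement spectra it has. The Schmidt bases are unknown, all collective measurements are allowed, and the error is two-sided and constant. To each pair of distinct spectra we attach a number $N_*$, defined by an explicit integral over the upper half-plane. Our main result is that the sample complexity lies between $N_*/\polylog(N_*)$ and $O(N_*\log N_*)$. This holds for \emph{every} pair, with constants independent of the dimension. We also obtain:
\begin{itemize}
\item An upper bound $O(N_*^{4/3}\log^2N_*)$ for every property of entanglement spectra, where $N_*$ is the value for its hardest yes/no pair. The exponent $4/3$ cannot be lowered.
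\item A moment-matching lower bound for fixed spectra with small entries. In particular, distinguishing uniform spectra of ranks $r$ and $r+\Delta$, where $1\le\Delta\le r$, takes $\Omega(r^2/(\Delta\polylog r))$ samples.
\end{itemize}
The same bounds hold for the spectra of mixed states.
\end{abstract}

\tableofcontents

\section{Introduction}

Up to local unitaries, a bipartite pure state is described by its \emph{entanglement spectrum} $x=(x_1\ge\dots\ge x_d)$, the list of its squared Schmidt coefficients. Chen, Wang, and Zhang \cite{CWZ24} proved that every property of $x$ has an optimal tester that performs weak Schur sampling on one part and ignores the other. Their theorem names the best measurement. It does not say how many samples that measurement needs.

We answer this for the most basic task, in which $\cP^{\mathrm{yes}}$ and $\cP^{\mathrm{no}}$ each contain one spectrum:
\begin{itemize}
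\item One formula gives the sample complexity for \emph{every} pair of spectra, up to polylogarithmic factors.
\end{itemize}

\subsection{Motivations}

\paragraph{Two spectra}
If the Schmidt bases are known, the cost of telling $x$ from $y$ is the inverse squared Hellinger distance. If they are unknown, the cost depends on how the entries crowd together. For spectra at constant distance in dimension $d$ it can be $O(1)$, $\Theta(d)$, or nearly $d^2$ \cite{CHW07,OW15,FOW26,Wan26}. The known lower bounds either treat special spectra, such as uniform ones, or build random ensembles suited to the task. Fanizza, O'Donnell, and Wadhwa \cite{FOW26} point out that even for natural fixed spectra with matching moments it is unclear how to prove indistinguishability.

\begin{question}\label{q:pair}
What replaces the Hellinger distance when the Schmidt bases are unknown?
\end{question}

\paragraph{General properties}
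A property is at least as hard as its hardest yes/no pair. It can be harder, since one tester must serve all pairs.

\begin{question}\label{q:prop}
How well does the hardest pair determine the sample complexity of a property of entanglement spectra?
\end{question}

\subsection{Our Results}

Let $x\ne y$ be spectra, padded with zeros to a common length. On the upper half-plane $\mathbb H$, with arguments taken in $(0,\pi)$, put
\begin{equation}\label{eq:def}
\theta(z)=\sum_i\bigl(\arg(z-x_i)-\arg(z-y_i)\bigr),\qquad
\kappa(z)=\frac1{|z|}+\sum_i\frac{x_i}{|z-x_i|^2}+\sum_i\frac{y_i}{|z-y_i|^2}.
\end{equation}
Informally, $\theta(z)$ is the difference between the spectra as seen from $z$, and $\kappa(z)$ is the number of samples needed to look from there.

\begin{definition}[Visible energy]
The energy visible with $N$ samples is
\[
\En_N(x,y)=\int_{z\in\mathbb H:\ \kappa(z)\le N}\Bigl(\frac{\theta(z)}{\im z}\Bigr)^2\dz\ \in[0,\infty].
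\]
Let $N_*(x,y)$ be the least integer $N\ge2$ with $\En_N(x,y)\ge1$.
\end{definition}

Write $\SC(x,y)$ for the number of samples that the best global tester needs to distinguish $x$ from $y$, with error at most $1/3$ for all Schmidt bases. Our main result answers Question~\ref{q:pair}.

\begin{theorem}[Any two spectra, Theorems~\ref{thm:upper} and~\ref{thm:lower} combined]\label{thm:main}
There are absolute constants $c,C>0$ such that, for all spectra $x\neq y$ and $N_*=N_*(x,y)$,
\[
\frac{c\,N_*}{\log^CN_*}\ \le\ \SC(x,y)\ \le\ C\,N_*\log N_*.
\]
\end{theorem}

The spectra may be arbitrarily close and may have entries at many scales. The lower bound concerns $x$ and $y$ themselves, with no perturbation of either.

Two informal examples indicate how the formula behaves. Around an isolated entry $x_i$, the condition $\kappa\le N$ removes a disc of radius about $\sqrt{x_i/N}$. A small shift of that entry by $\delta$ then contributes about $N\delta^2/x_i$, as it would classically. Around a tight cluster of $r$ entries the disc is $\sqrt r$ times wider. A change in the $j$-th moment of the cluster is damped by the $j$-th power of this radius.

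\subsubsection{General properties}

For a property $\cP=(\cP^{\mathrm{yes}},\cP^{\mathrm{no}})$ of spectra of length $d$, let $\SC(\cP)$ be its sample complexity with error $1/3$. Let $N_*(\cP)$ be the supremum of $N_*(x,y)$ over yes/no pairs. The next theorem answers Question~\ref{q:prop}.

\begin{theorem}[The hardest pair]\label{thm:prop}
If $N_*=N_*(\cP)$ is infinite, so is $\SC(\cP)$. Otherwise
\[
\frac{c\,N_*}{\log^CN_*}\ \le\ \SC(\cP)\ \le\ C\,N_*^{4/3}\log^2N_*.
\]
There are properties with arbitrarily large finite $N_*$ and $\SC(\cP)=\Omega(N_*^{4/3})$.
\end{theorem}

\subsubsection{Moment matching for fixed spectra}

Theorem~\ref{thm:main} reduces a lower bound to an estimate of an integral. Here is a simple instance, in the spirit of Valiant's theorem for distributions \cite{Val11}.

\begin{corollary}[Moment matching]\label{cor:moments}
Let $\tau\le1/20$. Suppose that all entries of $x$ and $y$ are at most $\tau$, and that $|\sum_ix_i^j-\sum_iy_i^j|\le\tau^j$ for all $j\ge2$. Then $\SC(x,y)=\Omega(\tau^{-2}/\polylog(1/\tau))$. In particular, for $1\le\Delta\le r$, distinguishing the uniform spectra of ranks $r$ and $r+\Delta$ takes $\Omega(r^2/(\Delta\polylog r))$ samples.
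\end{corollary}

For the uniform spectra $O(r^2/\Delta)$ samples suffice \cite{OW15}. The lower bounds in \cite{OW15,CWZ24} lose a factor $r^{o(1)}$.

\subsection{Techniques}

Both bounds come from one identity (Lemma~\ref{lem:gauss}), which we prove by working with the purified samples. The expectation of a statistic of weak Schur sampling extends to an entire function of a complex matrix, and this function depends only on the characteristic polynomial. The second moment of the statistic equals the mean square of that function under a \emph{non-Hermitian} Gaussian perturbation of $\diag(x)$.

\paragraph{Upper bounds}
We estimate the characteristic polynomial without bias. By the identity, its relative variance at $z$ is $O(\kappa(z)/N)$ once $N\ge2\kappa(z)$. A linear functional of this estimate separates $x$ from $y$.

\paragraph{Lower bound}
Perturb $\diag(x)$ along a directed cycle on a set $S$ of indices. This adds a constant to the factor $\prod_{i\in S}(z-x_i)$ and changes nothing else. Bessel's inequality therefore bounds all divided differences of the gradient of any tester (Lemma~\ref{lem:bessel}). Where entries are crowded, the gradient is almost a polynomial, so the tester senses only local moments.

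This is a statement about infinitesimal changes, whereas $x$ and $y$ may be far apart. We construct a path between them whose local moments stay close to those of $y$. The path is too long for a gradient bound to be integrated along it. Instead we carry along a Taylor expansion of logarithmic order in the local moments, taking each derivative on a separate class of entries. Entries too sparse for this argument split into independent small blocks, which we treat with Rouch\'e's theorem.

\subsection{Related Work}

\subsubsection{Spectrum testing}
The reduction from bipartite states to weak Schur sampling is due to \cite{CWZ24}. For discrimination under invariance on both parts it appears earlier in \cite{SW22}. Bounds for mixedness, rank and uniform spectra are in \cite{CHW07,OW15}. Unbiased estimators of symmetric polynomials are used in \cite{BOW19,AISW20}.

Nearly quadratic lower bounds for spectrum estimation and related tasks were recently proved in \cite{FOW26,LJ26,Wan26}, and improved estimators appear in \cite{PSTW26,BST26}. The closest general result is Wang's master theorem \cite{Wan26}. It turns two moment-matched scalar distributions into two indistinguishable random ensembles, and so gives worst-case lower bounds for spectral functionals. Theorem~\ref{thm:main} instead takes an arbitrary given pair and bounds its cost from both sides. For the worst-case tasks of \cite{Wan26}, the logarithmic factors obtained there are sharper than ours.

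\subsubsection{Sources of the tools}
Lemma~\ref{lem:gauss} is an application of Bargmann's representation \cite{Bar61}. The function $\xi$ below is Krein's spectral shift function \cite{Kre53}. Regions like $\{\kappa\le N\}$ occur in Biane's description of free convolution with a semicircle \cite{Bia97}. Lemma~\ref{lem:energy} uses a harmonic form of the almost analytic extension of \cite{HS89}. Bounding a Taylor remainder along a curve goes back to Whitney \cite{Whi34}. Polynomial comparisons between universal and instance-specific tests for distributions were studied in \cite{ADJ12}.

\subsection{Discussion}

We leave the following questions open.
\begin{enumerate}
\item Our lower bound loses a factor $\log^{172}N_*$, which we have not tried to reduce. Is $\SC(x,y)=\Theta(N_*(x,y))$?
\item Which feature of a property decides where it falls in the range of Theorem~\ref{thm:prop}?
\item Is there a similar formula for single-copy measurements, or for queries to a state-preparation circuit?
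\end{enumerate}

\subsection{Organization}
Section~\ref{sec:pre} describes the model and proves the Gaussian identity. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of Theorem~\ref{thm:main}. Section~\ref{sec:app} proves Theorem~\ref{thm:prop} and Corollary~\ref{cor:moments}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

The letters $c,C$ denote positive absolute constants that may change from line to line. For an interval $I$, the concentric interval of length $r|I|$ is $rI$. For $w\in\R^d_{\ge0}$ put $P_w(z)=\prod_i(z-w_i)$. Let $\nu_w(t)=\#\{i:w_i>t\}$ for $t>0$, and $\nu_w(t)=0$ for $t\le0$. The \emph{shift function} of $(x,y)$ is $\xi=\nu_x-\nu_y$. For continuously differentiable $\varphi$ we have $\sum_i(\varphi(x_i)-\varphi(y_i))=\int\varphi'\xi$. In particular,
\begin{equation}\label{eq:poisson}
\frac{\theta(z)}{\im z}=\int\frac{\xi(t)}{|z-t|^2}\,\mathrm dt .
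\end{equation}
Thus $\theta$ is harmonic with boundary values $\pi\xi$. If $\xi$ is a nonzero constant near a real point, every half-disc about that point carries infinite energy. Hence $N_*(x,y)$ is finite for $x\ne y$.

\subsection{Weak Schur Sampling}

For a partition $\lambda$, let $s_\lambda$ be the Schur polynomial and let $f_\lambda$ be the dimension of the corresponding irreducible representation of the symmetric group. Weak Schur sampling on $n$ samples of a state with spectrum $x$ returns $\lambda\vdash n$ with probability $f_\lambda s_\lambda(x)$.

\begin{fact}[{\cite{CWZ24}, with \cite[Lemma 20]{MdW16}}]\label{fact:local}
Any global $n$-sample tester for a property of entanglement spectra can be replaced, with the same completeness and soundness, by weak Schur sampling on one part followed by classical postprocessing. In particular, the property has the same sample complexity for bipartite pure states as for mixed states.
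\end{fact}

It is convenient to take a Poisson number of samples. For $w\in\R^d_{\ge0}$, not necessarily normalized, define a probability distribution on all partitions by
\[
\Pi_w(\lambda)=e^{-\sum_iw_i}\,\frac{f_\lambda}{|\lambda|!}\,s_\lambda(w).
\]
Weak Schur sampling on $\mathrm{Poi}(N)$ samples has law $\Pi_{Nx}$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If a rule based on $\lambda\sim\Pi_{Nx}$ decides $\cP$ with error at most $1/5$, then $\SC(\cP)\le10N$. If $\TV(\Pi_{Nx},\Pi_{Ny})<1/4$, then $\SC(x,y)>N/10$.
\item For a concatenation $w\cup w'$, the law $\Pi_{w\cup w'}$ is the image of $\Pi_w\otimes\Pi_{w'}$ under a Markov kernel that does not depend on $w,w'$.
\item If $\sum_iw_i=\sum_iw'_i$, then $\TV(\Pi_w,\Pi_{w'})\le\sum_iw_i^2+\sum_iw_i'^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Item 1.} The first claim follows from $\Pr[\mathrm{Poi}(N)>10N]\le1/10$. For the second, if $1\le\SC(x,y)\le N/10$, then by Chebyshev's inequality there are enough samples with probability at least $7/8$. Fact~\ref{fact:local} then gives advantage at least $7/24$.

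\textbf{Item 2.} With Littlewood--Richardson coefficients, $s_\lambda(w\cup w')=\sum_{\mu,\mu'}c^\lambda_{\mu\mu'}s_\mu(w)s_{\mu'}(w')$. Also $\sum_\lambda c^\lambda_{\mu\mu'}f_\lambda/|\lambda|!=f_\mu f_{\mu'}/(|\mu|!\,|\mu'|!)$. So the kernel that picks $\lambda$ with probability proportional to $c^\lambda_{\mu\mu'}f_\lambda$ works.

\textbf{Item 3.} Keeping only squarefree monomials gives $s_\lambda(w)\ge f_\lambda e_{|\lambda|}(w)$, where $e_j$ is the elementary symmetric polynomial. Hence $\Pi_w$ dominates the measure $e^{-\sum w_i}e_{|\lambda|}(w)f_\lambda^2/|\lambda|!$. So does the Poissonized Plancherel measure of mean $\sum w_i$. The dominated measure has mass $\prod_ie^{-w_i}(1+w_i)\ge1-\sum_iw_i^2$.
\end{proof}

\subsection{A Gaussian Identity}

Fix $N>0$. Let $\cT$ be a complex function on partitions that grows at most polynomially in $|\lambda|$. For $X\in\C^{d\times d}$ define
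\[
F_\cT(X)=e^{-N\tr X}\sum_\lambda\cT(\lambda)\frac{f_\lambda}{|\lambda|!}\,s_\lambda(NX),
\]
where $s_\lambda$ is evaluated at the eigenvalues. This entire function depends only on the characteristic polynomial of $X$. We write $F_\cT(w)$ for $F_\cT(\diag w)$. For $w\ge0$ it is the expectation of $\cT$ under $\Pi_{Nw}$.

\begin{lemma}\label{lem:gauss}
Let $w\in\R^d_{\ge0}$, and let $Z$ be a $d\times d$ matrix of independent standard complex Gaussians. Put
\[
G(Z)=F_\cT\Bigl(\diag(w)+\diag\bigl(\sqrt{w_i/N}\bigr)Z\Bigr).
\]
Then $\E_Z|G(Z)|^2=\E_{\lambda\sim\Pi_{Nw}}|\cT(\lambda)|^2$.
\end{lemma}

\begin{proof}
Identify matrices with bipartite vectors, and let $\alpha=\diag(\sqrt{Nw_i})$. Let $\cT_n$ act on the $n$ copies of the first part, as the scalar $\cT(\lambda)$ on the $\lambda$-isotypic subspace. For every matrix $\beta$,
\[
g(\beta):=\sum_n\frac{\langle\beta^{\otimes n},\cT_n\alpha^{\otimes n}\rangle}{n!}=e^{\tr\alpha\beta^\dagger}F_\cT(\alpha\beta^\dagger/N).
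\]
The tensor $\cT_n\alpha^{\otimes n}$ is symmetric. So for standard Gaussian $\beta$,
\[
\E|g(\beta)|^2=\sum_n\|\cT_n\alpha^{\otimes n}\|^2/n!=e^{\|\alpha\|^2}\,\E_{\Pi_{Nw}}|\cT|^2 .
\]
Now use $|e^{\tr\alpha\beta^\dagger}|^2e^{-\|\beta\|^2}=e^{\|\alpha\|^2}e^{-\|\beta-\alpha\|^2}$ and substitute $Z=(\beta-\alpha)^\dagger$.
\end{proof}

Distinct monomials in $Z$ are orthogonal in Gaussian $L^2$, and multilinear monomials have norm one. Expanding in monomials and applying Cauchy--Schwarz gives the standard bound
\begin{equation}\label{eq:point}
|G(Z)|\le e^{\|Z\|_F^2/2}\,(\E|G|^2)^{1/2}\qquad\text{for every }Z .
\end{equation}

\section{A Local Tester for Two Spectra}\label{sec:upper}

\begin{theorem}\label{thm:upper}
If $N\ge2$ and $\En_N(x,y)\ge1$, then $\SC(x,y)=O(N\log N)$.
\end{theorem}

\subsection{Construction (Proof of Theorem~\ref{thm:upper})}

We take $\mathrm{Poi}(N')$ samples. On $n$ samples, sum the antisymmetric projectors over all $j$-subsets of the samples and multiply by $j!/N'^{\,j}$. The result is a central Hermitian operator, hence a real function $\hat e_j(\lambda)$. Its trace against $X^{\otimes n}$ is $j!\binom nj e_j(X)(\tr X)^{n-j}/N'^{\,j}$. Therefore $F_{\hat e_j}=e_j$, and the real monic polynomial
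\[
\hat P(z)=\sum_{j=0}^d(-1)^j\hat e_j(\lambda)\,z^{d-j}
\]
satisfies $F_{\hat P(z)}(X)=\det(z-X)$.

For a single spectrum $x$, let
\[
\Omega_x(N)=\Bigl\{z\in\C:\ \frac1{|z|}+\sum_i\frac{x_i}{|z-x_i|^2}\le N\Bigr\},\qquad f_x=\frac{\hat P}{P_x}-1 .
\]
Every $z\in\Omega_x(N)$ satisfies
\begin{equation}\label{eq:dist}
|z-x_i|\ge\max\bigl\{\sqrt{x_i/N},\ 1/(2N)\bigr\}.
\end{equation}
For the second bound, use the first if $x_i\ge1/(2N)$, and $|z|\ge1/N$ otherwise.

\begin{lemma}\label{lem:var}
Let $N\ge2$, $N'\ge2N$, $\lambda\sim\Pi_{N'x}$ and $z\in\Omega_x(N)\setminus\R$.
\begin{enumerate}
\item $\E|f_x(z)|^2\le2N/N'$.
\item Both $\E|f_x'(z)|^2$ and $\E(\im f_x(z)/\im z)^2$ are at most $\frac{12}{N'}\sum_ix_i|z-x_i|^{-4}$.
\item If $K\subseteq\Omega_x(N)\cap\mathbb H\cap\{|z|\le10\}$ is compact and $g\in L^2(K)$ is real, then
\[
\E\Bigl(\int_Kg\,\frac{\im f_x}{\im z}\dz\Bigr)^2\le\frac{CN\log N}{N'}\,\|g\|_2^2 .
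\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $N'=C_0N\log N$ with $C_0$ large, and let $R=P_x/P_y$. The set $\Omega=\{z\in\mathbb H:\kappa(z)\le N\}$ lies in both $\Omega_x(N)$ and $\Omega_y(N)$.

Suppose first that $|R(z)-1|>1/2$ at some $z\in\Omega$. By Item 1, with probability at least $0.9$ the value $\hat P(z)$ has relative error at most $1/10$. It cannot be that close to both $P_x(z)$ and $P_y(z)$, so it decides the problem.

Otherwise $|R-1|\le1/2$ on $\Omega$. The set $\Omega$ contains the vertical ray above each of its points, and $\theta\to0$ along that ray. Hence $\theta$ is the principal argument of $R$ on $\Omega$, and $|\theta|\le2|\im R|$. By \eqref{eq:poisson}, the region $|z|>10$ carries energy less than $1/2$. So some compact $K\subseteq\Omega\cap\{|z|\le10\}$ carries energy at least $1/3$. On $K$ put $g=\im R/\im z$, so that $1/12\le\|g\|_2^2<\infty$. The tester computes
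\[
Y=\int_Kg\,\frac{\im(\hat P/P_y)}{\im z}\dz
\]
and answers $x$ if $Y>\|g\|_2^2/2$. We have both
\[
Y=\int_Kg\,\frac{\im f_y}{\im z}\dz\qquad\text{and}\qquad
Y-\|g\|_2^2=\int_Kg^2\re f_x\dz+\int_Kg\,\re R\;\frac{\im f_x}{\im z}\dz .
\]
Use the first expression when the spectrum is $y$ and the second when it is $x$. By Items 1 and 3, the right side has root mean square at most $\|g\|_2^2/10$. Chebyshev's inequality and Lemma~\ref{lem:basic} finish the proof.
\end{proof}

\subsection{Variance of $\hat P$}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $b_i(z)=\sqrt{x_i/N'}/(z-x_i)$, so that $\|b(z)\|^2\le N/N'\le1/2$. For $\cT=f_x(z)$, the function in Lemma~\ref{lem:gauss} is
\[
\det\bigl(I-\diag(b(z))Z\bigr)-1=\sum_{S\ne\emptyset}(-1)^{|S|}\prod_{i\in S}b_i(z)\,\det Z_{S,S}.
\]
The principal minors are orthogonal, with squared norms $|S|!$. So every linear functional $\Lambda$ acting on the variable $z$ satisfies
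\[
\E|\Lambda f_x|^2\le\sum_{j\ge1}\|\Lambda(b^{\otimes j})\|^2 .
\]
Evaluation at $z$ gives Item 1.

Let $h_i(z)=\sqrt{x_i/N'}/|z-x_i|^2$. Then $|b_i'|=h_i$ and $b(z)-b(\bar z)=-2\mathrm i\,h(z)\im z$. Hence each of $(b^{\otimes j})'$ and $(b(z)^{\otimes j}-b(\bar z)^{\otimes j})/(2\mathrm i\im z)$ is a sum of $j$ tensor products. In each product one factor is $b'$ or $-h$, and the others are $b(z)$ or $b(\bar z)$. Since $\sum_jj^22^{1-j}=12$, Item 2 follows.

The same expansion bounds the left side of Item 3 by
\[
12\sum_i\Bigl(\int_K|g|\,h_i\Bigr)^2\le\frac{12}{N'}\sum_i\int_K\frac{x_i\,g^2}{|z-x_i|^2}\dz\cdot\int_K\frac{\mathrm d^2z}{|z-x_i|^2}.
\]
The last integral is $O(\log N)$ by \eqref{eq:dist}, and $\sum_ix_i/|z-x_i|^2\le N$ on $K$.
\end{proof}

\section{Sample Lower Bound for Two Spectra}\label{sec:lower}

\begin{theorem}\label{thm:lower}
If $N_0$ exceeds an absolute constant and $\En_{N_0}(x,y)\le1$, then $\SC(x,y)=\Omega(N_0/\log^{172}N_0)$.
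\end{theorem}

Taking $N_0=N_*-1$ gives the lower bound of Theorem~\ref{thm:main}. For bounded $N_*$ that bound is trivial.

\subsection{Decomposition (Proof of Theorem~\ref{thm:lower})}

\paragraph{Parameters}
Let $L=\lceil\log_2N_0\rceil$, let $B$ be the power of two in $[L^4,2L^4)$, and put
\[
J=20L,\qquad A=B^8,\qquad\varepsilon=B^{-3},\qquad n=N_0/A^5 .
\]
For the rest of this section we multiply $x$ and $y$ by $n$, and define $\theta,\kappa,\xi$ from the rescaled vectors. The hypothesis becomes
\begin{equation}\label{eq:hyp}
\int_{z\in\mathbb H:\ \kappa\le A^5}(\theta/\im z)^2\dz\le1 .
\end{equation}
We will show that $\TV(\Pi_{\varepsilon x},\Pi_{\varepsilon y})=o(1)$ as $N_0\to\infty$, uniformly in $x,y$. Accordingly, $F_\cT$ is taken with $N=\varepsilon$.

The positive entries of $x$ and $y$ are called \emph{nodes}. Let $\mu=\sum_ix_i\delta_{x_i}+\sum_iy_i\delta_{y_i}$, a measure of mass $2n$. For $u\ge0$ put $\ell_u=1+\sqrt u$. If $t\ge0$ and $|t-u|\le4\ell_u$, then $\ell_t$ and $\ell_u$ agree up to a constant factor.

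\paragraph{Tiles}
A dyadic interval has the form $(k2^j,(k+1)2^j]$ with $k\ge0$. Such an interval $H$ is \emph{heavy} if
\[
\mu(H)\ge|H|^2\ge B\sup H .
\]
Then $B\le|H|\le\sqrt{2n}$. Consider all heavy intervals together with their dyadic neighbours of the same length. The maximal ones among these are the \emph{tiles}. Tiles are disjoint, and we call their union $U$. Let $\cA$ be the set of dyadic intervals of length at most $\sqrt{2n}$ that contain a tile. Only $O(L)$ lengths occur, so any point lies in $7Q$ for $O(L)$ intervals $Q\in\cA$.

\paragraph{Blocks}
Consider the open set $\{u\in\R:\kappa(u)>B^7\}$, where $\kappa=\infty$ at $0$ and at the nodes. A component of this set is \emph{sparse} if it contains a point $u>0$ outside $U$. Choose such a $u$, and assign the component to the dyadic interval $I\ni u$ with $\ell_u<|I|\le2\ell_u$. Let $\cS$ be the set of intervals obtained.

The \emph{block} of $I\in\cS$ is the union of the components assigned to it. Let $x_I,y_I$ be the nodes of $x,y$ in this block, and let $\xi_I$ be the restriction of $\xi$ to it. Both $\cA$ and $\cS$ have $O(n)$ elements, since their intervals have length at least $1$ and lie in $(0,Cn]$.

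\paragraph{The dense part}
Delete all nodes that lie in blocks. The remaining nodes lie in $U$. In each of the two remaining lists, greedily merge the entries below $\eta=N_0^{-4}$ into entries in $[\eta,2\eta)$ and at most one smaller entry. Call the results $x^\circ,y^\circ$, and call their shift function $\xi^\circ$. They have at most $N_0^5$ positive entries each. If anything is merged then $(0,B]\subseteq U$, so the merging takes place inside $U$.

\begin{lemma}[Sparse part]\label{lem:sparse}
$\TV\bigl(\bigotimes_{I\in\cS}\Pi_{\varepsilon x_I},\ \bigotimes_{I\in\cS}\Pi_{\varepsilon y_I}\bigr)=o(1)$.
\end{lemma}

\begin{lemma}[Dense part]\label{lem:dense}
$\TV(\Pi_{\varepsilon x^\circ},\Pi_{\varepsilon y^\circ})=o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Items 2 and 3 of Lemma~\ref{lem:basic}, merging changes each law by $O(n\eta)=o(1)$. Item 2 and the two lemmas above then give $\TV(\Pi_{\varepsilon x},\Pi_{\varepsilon y})=o(1)$. By Item 1, the sample complexity exceeds $\varepsilon n/10=N_0/(10B^{43})$.
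\end{proof}

\subsection{Local Estimates}

Say that a function $\psi\colon\R\to\C$ has \emph{rate} $\rho$ if it is $C^{2J}$ and $|\psi^{(k)}|\le\rho^k$ for $0\le k\le2J$. Rates add under multiplication. For any interval and any $\delta>0$ there is a \emph{cutoff} with values in $[0,1]$ that equals $1$ on the interval, vanishes at distance $\delta$ from it, and has $k$-th derivative at most $(CJ/\delta)^k$ for $k\le2J+1$. One obtains it by convolving an indicator with $2J+2$ normalized boxes. The same construction gives monotone steps.

An $(I,\omega)$-\emph{bump} is a function of rate $\omega/|I|$ supported in $7I$. For a function or measure $g$, define
\[
[g]_{I,\omega}=\sup\Bigl\{\tfrac1{|I|}\Bigl|\int\psi g\Bigr|:\ \psi\text{ is an }(I,\omega)\text{-bump}\Bigr\}.
\]

\begin{lemma}[Geometry]\label{lem:geom}
\begin{enumerate}
\item Every $Q\in\cA$ has $|Q|\ge B$ and $\sup7Q\le6|Q|^2/B$.
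\item For $I\in\cA\cup\cS$ and $r\ge1$, we have $\mu(rI)\le CB^2r^2|I|^2$.
\item The block of $I\in\cS$ lies in $3I$ and meets no heavy interval.
\item The function $\xi_I$ is the shift function of $(x_I,y_I)$. It equals $\phi_I\xi$ for some $\phi_I$ of rate $A/|I|$ supported in $3I$. Moreover, $\xi^\circ$ vanishes almost everywhere outside $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Item 1.} A tile $Q_0$ has $|Q_0|\ge B$ and $\sup Q_0\le2|Q_0|^2/B$. If $Q\supseteq Q_0$, then $\sup7Q\le\sup Q_0+4|Q|$, and $|Q|\le|Q|^2/B$.

\textbf{Item 2.} Let $r$ be a power of two with $r^2\ge B(u+2r)$. Suppose that neither the dyadic interval of length $r$ containing $u$ nor its neighbours are heavy. Then $\mu([u-r,u+r])\le3r^2$. This applies when $u$ lies in a tile $Q_0$ and $r\ge4|Q_0|$, which proves the claim for $\cA$. It also applies when $0<u\notin U$ and $r\ge3B\ell_u$. For such $u$ we obtain
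\begin{equation}\label{eq:growth}
\mu([u-r,u+r])\le C(r^2+B^2\ell_u^2)\qquad\text{for all }r>0,
\end{equation}
which proves the claim for $\cS$.

\textbf{Item 3.} Let $0<u\notin U$. A node of size at least $1/4$ within distance $2\ell_u$ of $u$ has size at least $c\ell_u^2$. By \eqref{eq:growth} there are $O(B^2)$ such nodes. Remove their $\delta$-neighbourhoods, where $\delta=c\ell_u/B^2$, and remove $(-1/8,3/8)$. The removed length is less than $\ell_u$. So each of $[u-\ell_u,u]$ and $[u,u+\ell_u]$ contains a point at distance at least $\delta$ from $0$ and from all nodes. Summing \eqref{eq:growth} over dyadic distances shows that at such a point
\[
\kappa\le1/\delta+CB^2\ell_u^2/\delta^2+CB^2L\le B^7 .
\]
Hence the component of $u$ lies within $\ell_u$ of $u$, and therefore in $3I$.

If this component met a heavy interval $H$, then $\ell_u\le C(1+\sqrt{\sup H})<|H|$. This would put $u$ in $U$.

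\textbf{Item 4.} If $e\in\R$ and $\kappa(e)\le B^7$, then a half-disc about $e$ lies in $\{\kappa\le A^5\}$. So \eqref{eq:hyp} forces $\xi=0$ near $e$. Thus $\xi$ vanishes outside the components and near their endpoints. This gives the first and last claims.

As in \eqref{eq:dist}, an endpoint is at distance at least $\ell_t/(3B^7)$ from $t$ whenever $t$ is a node or $t=0$. So on each component in the block of $I$, the function $\xi$ vanishes within $c|I|/B^7$ of the ends. Take for $\phi_I$ a sum of cutoffs, one supported inside each component. Its rate is $CJB^7/|I|\le A/|I|$.
\end{proof}

\begin{lemma}[Energy controls local averages]\label{lem:energy}
\[
\sum_{I\in\cA\cup\cS}[\xi]_{I,5A}^2=O(1/A^2)\qquad\text{and}\qquad\sum_{Q\in\cA}[\xi^\circ]^2_{Q,4A}=O(L/A^2).
\]
\end{lemma}

\begin{proof}
Fix $I\in\cA\cup\cS$. Put $h=|I|/A^2$ and consider the box $7I\times[h,2h]\subset\mathbb H$. By Item 2 of Lemma~\ref{lem:geom}, summed over dyadic distances, $\kappa\le CB^2(A^4+L)\le A^5$ on this box. Let $E_I$ be the energy in the box. The boxes have bounded overlap, so $\sum_IE_I=O(1)$ by \eqref{eq:hyp}.

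For an $(I,5A)$-bump $\psi$, define
\[
\Psi(u,v)=\sum_{k=0}^{J-1}(-1)^k\psi^{(2k)}(u)\frac{v^{2k+1}}{(2k+1)!}.
\]
Its Laplacian is $\pm\psi^{(2J)}(u)v^{2J-1}/(2J-1)!$. For $0\le v\le2h$ we therefore have $|\Psi|\le Ch$, $|\partial_v\Psi|\le C$ and $|\nabla^2\Psi|\le4^{-J}/h$.

Let $\zeta(v)$ fall from $1$ to $0$ on $[h,2h]$, with $|\zeta'|\le C/h$ and $|\zeta''|\le C/h^2$. Apply Green's formula on $\{v>v_0\}$ and let $v_0\to0$. Since $v\,\partial_v\theta$ is bounded and tends to $0$ almost everywhere, we get
\[
\pi\int\psi\xi=-\int_{\mathbb H}\theta\,\nabla^2(\zeta\Psi)\dz .
\]
By \eqref{eq:poisson}, $\int|\theta(u+\mathrm iv)|\,\mathrm du\le2\pi n$ for each $v$. So the term $\zeta\nabla^2\Psi$ contributes $O(n4^{-J})$. The other terms are $O(1/h)$ and are supported in the box. By Cauchy--Schwarz they contribute $O(\sqrt{|I|hE_I})$. Hence
\[
[\xi]_{I,5A}\le C\sqrt{E_I}/A+Cn4^{-J},
\]
and the first bound follows.

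For the second bound, let $\psi$ be a $(Q,4A)$-bump with $Q\in\cA$. If $I\in\cS$ and $3I$ meets $7Q$, then $|I|\le C|Q|/\sqrt B$ by Item 1 of Lemma~\ref{lem:geom}. So $\psi\phi_I$ is an $(I,5A)$-bump, and $|\int\psi\xi_I|\le|I|\,[\xi]_{I,5A}$. These $I$ are distinct dyadic subintervals of $9Q$, so $\sum|I|^2=O(|Q|^2)$. By Cauchy--Schwarz,
\[
\Bigl[\sum_{I\in\cS}\xi_I\Bigr]^2_{Q,4A}\le C\sum_{I\in\cS:\ 3I\cap7Q\ne\emptyset}[\xi]^2_{I,5A}.
\]
Each $I$ occurs here for $O(L)$ intervals $Q$.

Finally, merging adds to the shift function a function supported in $[0,2\eta]$, with integral $0$ and $L^1$ norm at most $4n$. This changes $[\,\cdot\,]_{Q,4A}$ by $O(An\eta)$, which is negligible.
\end{proof}

\subsection{The Sparse Part}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
The blocks with $|I|\le32$ lie within a bounded distance of $0$. By \eqref{eq:growth} their total mass is $O(B^2)$. Under either law they all produce the empty partition, except with probability $O(\varepsilon B^2)=o(1)$.

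Now let $|I|\ge64$ and put $a=[\xi]_{I,5A}$. Every point of $3I$ is at least $c|I|^2$. So $x_I$ and $y_I$ have the same number of entries, and this number is $O(B^2)$. Consider the circle of radius $3|I|$ about the centre of $I$. For $z$ on it,
\[
\frac{P_{y_I}(z)}{P_{x_I}(z)}=\exp\int\frac{\phi_I(t)\,\xi(t)}{z-t}\,\mathrm dt ,
\]
and $t\mapsto|I|\phi_I(t)/(z-t)$ is an $(I,2A)$-bump. So the ratio is within $2a$ of $1$. By Rouch\'e's theorem, all roots of $P_{x_I}+s(P_{y_I}-P_{x_I})$ lie inside the circle whenever $s\in\C$ and $|s|\le1/(4a)$.

Let $\cT$ be bounded, with $\E|\cT|^2\le1$ under $\Pi_{\varepsilon x_I}$. Those roots are reached from $x_I$ by a diagonal $Z$ in Lemma~\ref{lem:gauss} with $\|Z\|_F^2=O(\varepsilon B^2)\le1$. By \eqref{eq:point}, $F_\cT$ has modulus at most $2$ at the roots. This value is holomorphic in $s$, because $F_\cT$ is entire and symmetric. The Schwarz lemma gives $|F_\cT(y_I)-F_\cT(x_I)|\le16a$.

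Taking the supremum over $\cT$, we get $\chi^2(\Pi_{\varepsilon y_I}\|\Pi_{\varepsilon x_I})\le256a^2$. The quantity $1+\chi^2$ is multiplicative over products, and $\sum_Ia^2=o(1)$ by Lemma~\ref{lem:energy}.
\end{proof}

\subsection{A Path Between the Dense Parts}

In this subsection and the next we write $x,y,\xi$ for $x^\circ,y^\circ,\xi^\circ$. The vectors are sorted and padded to a common length $1\le d\le N_0^5$. If there is no tile, both are zero and there is nothing to prove. Put
\[
\|g\|^2=\sum_{\text{tiles }Q}[g]_{Q,A}^2,\qquad g_w=\nu_y-\nu_w .
\]

\begin{lemma}\label{lem:path}
There is a path of sorted vectors in $[0,n]^d$ from $y$ to $x$ with $O(nd^2)$ legs. On each leg a single coordinate moves monotonically within the closure $\overline U$. Every $w$ on the path satisfies
\[
\|g_w\|=O(\sqrt L)\qquad\text{and}\qquad\sum_{i:\,w_i\in5Q}w_i\ge|Q|^2/4\quad\text{for every tile }Q .
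\]
\end{lemma}

\begin{proof}
Let $\alpha=\max_{Q\in\cA}[\xi]_{Q,4A}$, so that $\alpha=O(\sqrt L/A)$.

\textbf{A two-scale estimate.}
Let $Q,Q'$ be tiles and let $\psi$ be a $(Q,A)$-bump. Let $\gamma$ have rate $A/|Q'|$ and be constant on each side of $7Q'$. We claim that
\begin{equation}\label{eq:two}
\Bigl|\int\gamma\psi\xi\Bigr|\le3\alpha|Q| .
\end{equation}
If $|Q'|\ge|Q|$, then $\gamma\psi$ is a $(Q,2A)$-bump and the claim is immediate.

Otherwise let $I_1\subset\dots\subset I_p$ be the proper dyadic ancestors of $Q'$ up to length $|Q|$. Let $\omega_j$ be a cutoff equal to $1$ on $5I_j$ and supported in $7I_j$. Note that $7Q'\subseteq5I_1$ and $7I_j\subseteq5I_{j+1}$. Multiply $\gamma\psi$ by the terms of
\[
1=\omega_1+\sum_{j=2}^p(\omega_j-\omega_{j-1})+(1-\omega_p).
\]
The function $\gamma$ is locally constant on the support of every term after the first. So we obtain an $(I_j,4A)$-bump for each $j\le p$, and one $(Q,4A)$-bump. Their lengths sum to at most $3|Q|$, which proves \eqref{eq:two}.

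\textbf{A fractional sweep.}
List the tiles from left to right as $Q_1,\dots,Q_K$. Let $\Theta_k$ be a step that rises from $0$ to $1$ inside $Q_k$. For $t>0$ define
\[
v_k(t)=(1-\Theta_k(t))\,\xi(t)-\int_t^\infty\Theta_k'\xi ,
\]
and let $v_k(t)=0$ for $t\le0$. Also put $v_0=0$ and $v_{K+1}=\xi$. For $1\le k\le K$ and $t>0$,
\[
\nu_y(t)+v_k(t)=\sum_{x_i>t}(1-\Theta_k(x_i))+\sum_{y_i>t}\Theta_k(y_i).
\]
So $\nu_y+v_k$ is nonnegative and nonincreasing on $(0,\infty)$. It equals $\nu_y$ to the right of $Q_k$. To the left it equals $\nu_x-c_k$, where $c_k=\int\Theta_k'\xi$ satisfies $|c_k|\le CJ\alpha<1/4$. Its value at $0^+$ is less than $d+1/4$.

For a tile $Q$ and a $(Q,A)$-bump $\psi$, put $\Psi(t)=\int_0^t\psi$. Then
\[
\int\psi v_k=\int(1-\Theta_k)\psi\xi-\int\Psi\,\Theta_k'\xi .
\]
Apply \eqref{eq:two} to the first term with $\gamma=1-\Theta_k$. Apply it to the second with $\gamma=\Psi/(7|Q|)$ and the $(Q_k,A)$-bump $|Q_k|\Theta_k'/(CJ)$. This gives $[v_k]_{Q,A}\le CJ\alpha\le1$. The same bound is clear for $k=0$ and $k=K+1$.

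\textbf{Rounding.}
For $0\le k\le K$ and $s=0,\frac1{2d},\frac2{2d},\dots,1$, round $\nu_y+(1-s)v_k+sv_{k+1}$ to the nearest integer, with ties rounded up. The result is $\nu_w$ for a sorted $w\in[0,n]^d$. Outside $Q_k\cup Q_{k+1}$ it does not depend on $s$: it equals $\nu_x$ to the left of $Q_k$ and $\nu_y$ elsewhere. Here $Q_0$ and $Q_{K+1}$ are omitted, and we use that $\xi=0$ outside the tiles.

The counting functions of consecutive vectors $w,w'$ differ by at most $1$. So the intervals between $w_i$ and $w_i'$ are ordered, have disjoint interiors, and lie in $\overline{Q_k\cup Q_{k+1}}$ unless they are single points. Move the coordinates across these intervals one at a time. The vector stays sorted, and there are $O(Kd^2)$ legs.

\textbf{The two bounds.}
Along the path, $g_w$ is within $2$ of $-(1-s)v_k-sv_{k+1}$ pointwise. Hence $[g_w]_{Q,A}\le15$ for every tile $Q$. For all but $O(L)$ tiles, $7Q$ misses $Q_k\cup Q_{k+1}$, and then $g_w$ equals either $-\xi$ or $0$ on $7Q$. Lemma~\ref{lem:energy} now gives $\|g_w\|=O(\sqrt L)$.

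Let $H$ be a heavy interval of length $|Q|$ that is equal or adjacent to the tile $Q$. Deleting blocks and merging did not change $\mu(H)$. Let $\varphi(t)$ be $t$ times a cutoff equal to $1$ on $H$ and supported in $3H\subseteq5Q$. By Item 1 of Lemma~\ref{lem:geom}, $\varphi'$ is $CJ|Q|/B$ times a $(Q,A)$-bump. So every $w$ on the path, including $x$, satisfies
\[
\Bigl|\sum_i\varphi(y_i)-\sum_i\varphi(w_i)\Bigr|=\Bigl|\int\varphi'g_w\Bigr|\le CJ|Q|^2/B\le|Q|^2/8 .
\]
Since $\sum_i\varphi(x_i)+\sum_i\varphi(y_i)\ge|Q|^2$, we conclude that $\sum_i\varphi(w_i)\ge|Q|^2/4$.
\end{proof}

\subsection{Taylor Expansion Along the Path}

Fix $\cT$ with $|\cT|\le1$ and let $F=F_\cT$. For nonempty $S\subseteq\{1,\dots,d\}$ define
\[
D_S=\sum_{i\in S}\ \prod_{l\in S\setminus\{i\}}(w_i-w_l)^{-1}\,\partial_i .
\]
This is the divided difference of the gradient over the points $(w_i)_{i\in S}$. Equivalently, it is the derivative at $s=0$ when these points are replaced by the roots of $\prod_{i\in S}(z-w_i)-s$. On entire functions that are symmetric in the variables of $S$, it therefore extends continuously to coinciding points. The interpolation identities below extend in the same way. Operators on disjoint sets commute.

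At a point $w\ge0$ put $q_i=w_i/\varepsilon$ and $q^S=\prod_{i\in S}q_i$. Let $V=\sum_Sc_SD_S$ be a combination with numerical coefficients, over sets with $q^S>0$. Define its \emph{size} $|V|$ by
\[
|V|^2=\sum_S\frac{|c_S|^2}{(|S|-1)!\,q^S}.
\]

\begin{lemma}[Cycle bound]\label{lem:bessel}
If $V_1,\dots,V_m$ involve pairwise disjoint sets of indices, then $|(V_1\cdots V_mF)(w)|\le|V_1|\cdots|V_m|$.
\end{lemma}

\begin{proof}
Let $S_1,\dots,S_m$ be disjoint, and choose a directed cycle through each (a loop, for a singleton). In Lemma~\ref{lem:gauss}, set to zero all entries of $Z$ that are not edges of these cycles. The block on $S_a$ then has characteristic polynomial
\[
\prod_{i\in S_a}(z-w_i)-\sqrt{q^{S_a}}\prod_{\text{edges }e\text{ of its cycle}}Z_e .
\]
So in $G$, the product of all edge variables has coefficient $\sqrt{q^{S_1}\cdots q^{S_m}}\,(D_{S_1}\cdots D_{S_m}F)(w)$. There are $\prod_a(|S_a|-1)!$ choices of cycles, and different choices give orthonormal monomials. Since $\E|G|^2\le1$, Bessel's inequality gives
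\[
\sum_{S_1,\dots,S_m}\ \prod_a\bigl((|S_a|-1)!\,q^{S_a}\bigr)\ \bigl|(D_{S_1}\cdots D_{S_m}F)(w)\bigr|^2\le1,
\]
where $S_a$ ranges over the sets occurring in $V_a$. Apply Cauchy--Schwarz.
\end{proof}

We next build operators that act like the derivative of $F$ when $\nu_w$ changes in the direction $g$, but use only one class of indices.

Order the tiles by nonincreasing length. Let $\omega_Q$ be a cutoff equal to $1$ on $Q$ and supported in $3Q$, and put $\chi_Q=\omega_Q\prod_{Q'\text{ before }Q}(1-\omega_{Q'})$. Only $O(L)$ factors are nonconstant on $3Q$, so $\chi_Q$ has rate $CJL/|Q|$. Also $\sum_Q\chi_Q\le1$, with equality on $\overline U$.

Let $M=J+2$, and give index $i$ the \emph{colour} $i\bmod M$. Fix $w$ on the path, a tile $Q$ and a colour $a$. The entries of $w$ in $5Q$ are consecutive, and each is at most $6|Q|^2/B$. Their sums over two colours differ by at most that amount. So by Lemma~\ref{lem:path}, the indices of colour $a$ with $w_i\in5Q$ have total weight
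\[
\sum q_i\ \ge\ W_Q:=\frac{|Q|^2}{8M\varepsilon},
\]
and each holds a share at most $48M/B\le1/J^2$ of it.

Draw $i_1,\dots,i_J$ independently from these indices with probabilities proportional to $q_i$. Condition on their being distinct, an event of probability at least $1/2$. Define
\[
\mathcal H_{Q,a}(t)=\E\sum_{j=1}^J\ \prod_{l<j}(t-w_{i_l})\ D_{\{i_1,\dots,i_j\}},\qquad
V_a(g)=\sum_Q\int\chi_Q\,\mathcal H_{Q,a}\ g .
\]
The sum over $j$ is Newton's form of the polynomial that interpolates the gradient at $w_{i_1},\dots,w_{i_J}$. For fixed $g$, the coefficients of $V_a(g)$ depend only on the coordinates of colour $a$.

\begin{lemma}\label{lem:carrier}
Let $w$ be on the path, and let $g$ be $g_w$ or a unit point mass $\delta_t$. The following hold for operators applied to symmetric functions at $w$.
\begin{enumerate}
\item $|V_a(g)|\le1/B$.
\item For $a\ne b$, $V_a(g)-V_b(g)$ equals a combination of size at most $2^{-J}nd$ that involves only the colours $a,b$.
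\item If $i$ does not have colour $a$ and $0<w_i\in\overline U$, then $\partial_i-V_a(\delta_{w_i})$ equals a combination of size at most $2^{-J}/\sqrt{w_i}$ that involves only $i$ and the colour $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbf S$ consist of $j$ specified draws for the tile $Q$, from one colour or from two independently sampled colours. Then $\Pr[\mathbf S=S]\le4\,j!\,q^S/W_Q^j$. So for any random coefficient $\gamma$ with $|\gamma|\le\Gamma$,
\begin{equation}\label{eq:size}
\bigl|\E[\gamma D_{\mathbf S}]\bigr|^2\le\Gamma^2\sum_S\frac{\Pr[\mathbf S=S]^2}{(j-1)!\,q^S}\le\frac{4j\,\Gamma^2}{W_Q^j}.
\end{equation}
Note that $25|Q|^2/W_Q=200M\varepsilon\le1/B$ and $W_Q\ge1$.

\textbf{Item 1.} The function $\chi_Q(t)\prod_{l<j}(t-w_{i_l})$ is $(5|Q|)^{j-1}$ times a $(Q,A)$-bump. By \eqref{eq:size}, the part of $V_a(g)$ coming from $Q$ has squared size at most
\[
[g]^2_{Q,A}\sum_{j\ge1}4j(200M\varepsilon)^j\le CM\varepsilon\,[g]^2_{Q,A}.
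\]
Each set $S$ occurs for $O(L)$ tiles, and $\|g\|^2=O(L)$ for both kinds of $g$. So $|V_a(g)|^2\le CL^3\varepsilon\le B^{-2}$.

\textbf{Item 2.} Replace the $J$ interpolation points of colour $a$ by those of colour $b$, one at a time. Let $R$ be the set of $J-1$ indices kept when $i$ is replaced by $i'$. The interpolant changes by
\[
(w_{i'}-w_i)\prod_{l\in R}(t-w_l)\ D_{R\cup\{i,i'\}}.
\]
For $t\in3Q$, apply \eqref{eq:size} with $j=J+1$ and $\Gamma=(5|Q|)^J$. The total change has size at most $2J\sqrt{J+1}\,B^{-J/2}\le2^{-J}$. Now integrate against $\chi_Qg$, sum over $Q$, and use $\int|g|\le nd$.

\textbf{Item 3.} With $\mathbf S=\{i_1,\dots,i_J\}$, the interpolation error at $w_i$ is $\prod_{l\in\mathbf S}(w_i-w_l)\,D_{\mathbf S\cup\{i\}}$. For $w_i\in3Q$, the calculation in \eqref{eq:size} bounds the squared size of its expectation by $4B^{-J}/q_i$. Average over $Q$ with the weights $\chi_Q(w_i)$, which sum to $1$.
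\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Consider a leg on which $w_i$ moves. List the colours other than that of $i$ as $a_1,\dots,a_{J+1}$. Define
\[
\Phi(w)=\sum_{m=0}^J\frac1{m!}\,\bigl(V_{a_1}(g_w)\cdots V_{a_m}(g_w)F\bigr)(w).
\]
This serves as a Taylor polynomial for $F(y)$ based at $w$. We show that it is almost constant along the path.

On the leg, the coordinates of colours $a_1,\dots,a_{J+1}$ are fixed, and $\mathrm dg_w/\mathrm dw_i=-\delta_{w_i}$. Put $Y_{-1}=0$ and
\[
Y_m=\bigl(V_{a_1}(g_w)\cdots V_{a_m}(g_w)\,V_{a_{J+1}}(\delta_{w_i})F\bigr)(w).
\]
Differentiating the $m$-th product in $\Phi$ gives two kinds of terms. We bound all errors by combining Lemmas~\ref{lem:bessel} and~\ref{lem:carrier}.
\begin{itemize}
\item In one term, $\partial_i$ acts on $F$. By Item 3 this term is within $2^{-J}/\sqrt{w_i}$ of $Y_m$.
\item In each of the other $m$ terms, a factor $V_{a_l}(g_w)$ becomes $-V_{a_l}(\delta_{w_i})$. Change the colour of this factor to $a_{J+1}$. Then, if $l<m$, change the colour $a_m$ to $a_l$. By Item 2 the term is within $2^{1-J}nd$ of $-Y_{m-1}$.
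\end{itemize}
The main terms telescope:
\[
\sum_{m=0}^J\frac{Y_m-mY_{m-1}}{m!}=\frac{Y_J}{J!},
\]
and $|Y_J|\le2^{-J}$ by Item 1. Hence
\[
\Bigl|\frac{\mathrm d\Phi}{\mathrm dw_i}\Bigr|\le C\,2^{-J}\bigl(nd+w_i^{-1/2}\bigr).
\]
So $\Phi$ changes by $O(2^{-J}n^2d)$ on the leg.

When the next leg moves an index of another colour, we replace that colour in the list by the colour of $i$. By Item 2 this changes $\Phi$ by $O(2^{-J}nd)$. There are $O(nd^2)$ legs, so the total change is
\[
O(2^{-J}n^3d^3)=O(N_0^{-20}\cdot N_0^{18})=o(1).
\]
At $w=y$ we have $g_w=0$, so $\Phi(y)=F(y)$. At $w=x$, Item 1 gives $|\Phi(x)-F(x)|\le2/B$. Thus $|F(x)-F(y)|=o(1)$, uniformly over $|\cT|\le1$.
\end{proof}

\section{General Properties and Moment Matching}\label{sec:app}

\subsection{A Tester for Every Property (Proof of Theorem~\ref{thm:prop})}

The lower bound, and the case $N_*(\cP)=\infty$, follow from Theorem~\ref{thm:main}. For the upper bound, put $N=N_*(\cP)$ and form $\hat P$ from $\mathrm{Poi}(N')$ samples. Say that $\hat P$ \emph{fits} a spectrum $x$ if
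\[
\sup_{\Omega_x(N)\cap\mathbb H}|f_x|\le\frac12\qquad\text{and}\qquad\int_{\Omega_x(N)\cap\mathbb H}\Bigl(\frac{\im f_x}{\im z}\Bigr)^2\dz\le\frac1{100}.
\]
The tester accepts if $\hat P$ fits some spectrum in $\cP^{\mathrm{yes}}$.

Suppose that $\hat P$ fits both $x$ and $y$. By continuity along vertical rays, $\theta=\Arg(1+f_y)-\Arg(1+f_x)$ on $\{\kappa\le N\}$. Hence $|\theta|\le2|\im f_x|+2|\im f_y|$ there, and $\En_N(x,y)<1$. So $\hat P$ never fits a yes/no pair. It remains to prove the following lemma.

\begin{lemma}
If $N'=C_0N^{4/3}\log^2N$ with $C_0$ large, then $\hat P$ fits the true spectrum $x$ with probability at least $4/5$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:43}
\int_{\Omega_x(N)}\sum_i\frac{x_i}{|z-x_i|^4}\dz=O(N^{4/3}).
\end{equation}
Let $\eta_i$ be the distance from $x_i$ to $\Omega_x(N)$. The integral is at most $\pi\sum_ix_i/\eta_i^2$. Group the entries into windows $[k^2/N,(k+1)^2/N)$, and let $m_k$ be the sum of the entries in window $k$.

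By \eqref{eq:dist}, $\eta_i$ is at least a quarter of the length of the window of $x_i$. So some point of $\Omega_x(N)$ is within $5\eta_i$ of that whole window, which forces $m_k\le25N\eta_i^2$. Each window therefore contributes $O(N)$. Only $O(N^{1/3})$ windows are occupied, because their left endpoints sum to at most $1$. This proves \eqref{eq:43}.

Apply \eqref{eq:43} with $4N$ in place of $N$, Item 2 of Lemma~\ref{lem:var}, and Markov's inequality. With probability at least $4/5$, the integral condition holds and
\[
\|f_x'\|_{L^2(\Omega_x(4N))}\le c_0/\log N,
\]
where $c_0\to0$ as $C_0\to\infty$.

For $z\in\Omega_x(N)\cap\mathbb H$ put $\delta=\max\{1/(2N),\im z\}$. The disc of radius $\delta/2$ about $z$ lies in $\Omega_x(4N)$. So the mean value inequality gives $|f_x'(z)|\le Cc_0/(\delta\log N)$. On $|z|\ge3$ the Laurent expansion gives $|f_x|\le Cc_0$, since $f_x(\infty)=0$ and $\{|z|>2\}\subseteq\Omega_x(N)$. Integrating $f_x'$ vertically up to the circle $|z|=3$ gives $|f_x|\le Cc_0$ on all of $\Omega_x(N)\cap\mathbb H$.
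\end{proof}

\subsection{Optimality of the Exponent $4/3$}

Let $k$ be large, and put $D=6k^2+k$ and $a_j=(2k+j)/D$ for $1\le j\le2k$. Let $\delta=C_1k^{-5/2}$, where $C_1$ is a constant. For $\sigma\in\{\pm1\}^k$, let $x^\sigma$ have the entries $a_{2i}+\sigma_i\delta$ and $a_{2i-1}-\sigma_i\delta$ for $1\le i\le k$.

\textbf{Pairs are easy.}
Suppose that $\sigma$ and $\sigma'$ differ in at least $k/4$ places. Then $|\xi|=1$ on at least $k/2$ of the intervals $(a_j-\delta,a_j+\delta)$, and $\xi=0$ elsewhere. For each such $j$, consider the half-annulus $\rho\le|z-a_j|\le2\rho$, where $\rho=1/(100D)$. There $\kappa=O(k^3)$, and \eqref{eq:poisson} gives
\[
\frac{|\theta(z)|}{\im z}\ge\frac{2\delta}{9\rho^2}-4\delta\sum_{m\ge1}\Bigl(\frac{2D}m\Bigr)^2\ge\frac{\delta}{9\rho^2}.
\]
The total energy of these half-annuli is $\Omega(k\delta^2/\rho^2)=\Omega(C_1^2)$. So for large $C_1$ we have $N_*(x^\sigma,x^{\sigma'})=O(k^3)$.

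\textbf{The property is hard.}
Draw two lists of $m=\lceil e^{k/20}\rceil$ independent uniform strings, and let them index $\cP^{\mathrm{yes}}$ and $\cP^{\mathrm{no}}$. By Hoeffding's inequality, all yes/no pairs differ in at least $k/4$ places, except with probability $m^2e^{-k/8}=o(1)$.

By Fact~\ref{fact:local} it suffices to give the tester the mixed states $\diag(x^\sigma)$, which amount to classical samples. We have $\chi^2(x^\sigma\|a)=O(k^{-3})$. Compare the average of $(x^\sigma)^{\otimes S}$ over one list with its average over all strings. By Cauchy--Schwarz with reference measure $a^{\otimes S}$, their expected squared $L^1$ distance is at most $(1+O(k^{-3}))^S/m$. This is $o(1)$ for $S\le ck^4$. Hence some choice of lists has $N_*(\cP)=O(k^3)$ and $\SC(\cP)=\Omega(k^4)$. The upper bound just proved shows that $N_*(\cP)\to\infty$. This completes the proof of Theorem~\ref{thm:prop}. \qed

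\subsection{Proof of Corollary~\ref{cor:moments}}

Let $N=\lfloor1/(100\tau^2)\rfloor$. Since $\kappa(z)\ge2/(|z|+\tau)^2$, the condition $\kappa\le N$ forces $|z|\ge10\tau$. There,
\[
\theta(z)=-\im\sum_{j\ge2}\frac{\sum_ix_i^j-\sum_iy_i^j}{j\,z^j}.
\]
Using $|\im z^{-j}|\le j\,|z|^{-j-1}\im z$, we get $|\theta(z)|/\im z\le2\tau^2/|z|^3$. So $\En_N(x,y)\le\pi/10^4$ and $N_*>N$. Theorem~\ref{thm:main} gives the first claim.

For the uniform spectra take $\tau=2\sqrt\Delta/r$, which is at most $1/20$ for large $r$. All entries are at most $\tau$, and $r^{1-j}-(r+\Delta)^{1-j}\le(j-1)\Delta r^{-j}\le\tau^j$ for $j\ge2$. \qed

\end{document}
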